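# The Price of Perfect Security in Repairing Shamir's Scheme over Prime Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed to rebuild a lost share of Shamir's scheme over a prime field $\mathbb F_p$, with $n$ nodes, no trusted dealer, and up to $z$ passively colluding nodes. When $z$ is a constant fraction of $n$, the protocols of Huang and Bruck send $\Theta(n^2)$ field symbols to repair one share, and $\Theta(n)$ symbols per share to repair many. We show that the room for improvement depends on whether security is perfect and on whether the honest nodes form a majority.

For $z\ge(1/2+\epsilon)n$ and $p\ge n^3$, every perfectly secure protocol with a fixed message schedule sends $\Omega(n)$ symbols to repair one share. This holds for all evaluation points, for nonlinear protocols, and for any number of rounds. A new two-round protocol matches the bound when $z\le(1-\epsilon)n$ and $\log p\ge n^2$. For two-round protocols we also bound the cost of repairing any number of shares, and find that the parallel protocol of Huang and Bruck is optimal in this class up to a constant factor when $z\ge(1/2+\epsilon)n$.

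In contrast, for explicit evaluation points and $\log p$ a large enough polynomial in $n$, leakage $2^{-n}$ allows repair with $O(1)$ symbols for all $z\le(1-\epsilon)n$. For the same points and fields, perfectly secure repair takes $(\log n)^{O(1)}$ symbols when $z\le(1/2-\epsilon)n$.

## I. Introduction

Shamir's scheme [2] stores a message on $n$ nodes so that any $z+1$ of them can recover it and any $z$ of them learn nothing. When a node loses its share, the others should be able to restore it without exposing the message to any $z$ nodes. Huang and Bruck [1] showed that two rounds of communication achieve this for every linear secret sharing scheme. For Shamir's scheme, their basic protocol sends at most $(z+1)(z+2)$ field symbols. Their parallel protocol repairs $n-z$ shares at once with at most $(z+2)n/(n-z)$ symbols per share. The enrollment protocols studied in [3], [4] also send $\Theta(z^2)$ symbols for one share.

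Huang and Bruck also give a lower bound, $(n-1)W/(2(n-z-1))$, where $W$ is the bandwidth of non-secure repair. They conclude that their protocols are within a small constant factor of the optimum for rate-optimal schemes. Their protocols, however, need a *linear* repair function. Over a prime field, a linear repair function for a Shamir share must read $z+1$ whole shares. Con and Tamo [5] later showed that nonlinear repair can read far less for suitable evaluation points. For such points the upper and lower bounds of [1] can be a factor $\Theta(n)$ apart. This raises the question studied here: can secure repair keep the savings of nonlinear repair?

Existing bounds do not answer it. Chor and Kushilevitz [6] determined the number of messages needed for secure summation, and Sun [7] recently determined its exact communication rate. Both rely on the inputs being independent, so that every input must be used in full. In repair the inputs are redundant. Moreover, the regenerating codes used in [1, Section IV] can have the same parameters and normalized share entropies as Shamir's scheme, and they are securely repaired with $O(1)$ symbols when $z\le(1-\epsilon)n$. A larger lower bound must therefore use the arithmetic of the field.

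The table gives our answer in symbols per repaired share. Here $z=\lfloor\theta n\rfloor$ for a fixed $\theta\in(0,1)$, $\log p$ is a large enough polynomial in $n$, and the evaluation points are those of Section III. All protocols follow a fixed message schedule.

| | $\theta<1/2$ | $\theta>1/2$ |
|---|---|---|
| One share, protocols of [1], [3], [4] | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Many shares, protocol of [1] | $\Theta(n)$ | $\Theta(n)$ |
| One share, optimum with perfect security | at most $(\log n)^{O(1)}$ | $\Theta(n)$ |
| One share, optimum with leakage $2^{-n}$ | $\Theta(1)$ | $\Theta(1)$ |

Thus, without an honest majority, perfect security can cost a factor $\Theta(n)$ over non-secure repair, even for a linear rate-optimal scheme. With an honest majority, the parallel protocol of [1] can be beaten by a nearly linear factor under its own security definition.

The paper proceeds as follows. Section II gives a perfectly secure two-round protocol that repairs a single share with $O(n)$ symbols, for any evaluation points, provided $z\le(1-\epsilon)n$ and $\log p\ge n^2$. It splits one field element into short pieces. Garg, Jain, Mukherjee and Wang [8] used short pieces of large field elements for statistically secure computation. Our protocol has no leakage.

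Section III proves the two sublinear upper bounds in the table. It uses a repair function that combines the rounding method of [5] with the exponent patterns of Ye and Barg [11], and divides the nodes into groups as in [5], [12]. The new step is to evaluate this function without revealing its rounding errors.

Sections IV and V contain the main results, two lower bounds for $z\ge n/2$. The first treats one share and any number of rounds. The second treats any number of shares and two rounds. Both split the nodes into two coalitions, as in the partition argument of [16]. Security forces the probability of the conversation between the coalitions to depend only on a syndrome. If the nodes communicate little, reducing these probabilities modulo $p$ gives polynomials of low degree, which have too few zeros to identify the lost share. This reduction is borrowed from proofs of the uncertainty principle for groups of prime order [17], [18].

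## II. Secure repair of a single share

Throughout, $p>n$ is prime, $1\le z\le n-2$, and $r=n-z-1$. Logarithms are to base 2 unless marked. Constants in asymptotic notation may depend on $\epsilon$.

Fix distinct nonzero $\alpha_1,\dots,\alpha_n\in\mathbb F_p$. Shamir's scheme takes a uniformly random polynomial $f$ of degree at most $z$. The message is $f(0)$ and node $i$ holds $c_i=f(\alpha_i)$. We call $c=(c_1,\dots,c_n)$ a codeword. When $\ell$ independent instances are repaired together, $c_i\in\mathbb F_p^\ell$. We take $\ell=1$ unless stated otherwise.

**Definition 1.** *(Repair scheme)* A repair scheme for node $e$ is a protocol over private links. Each node $i\ne e$, called a helper, has input $c_i$, and node $e$ has no input. The nodes have independent coins $u_i$ with arbitrary distributions.

The schedule is fixed: the order of the messages and the sender, receiver and finite alphabet of each are set in advance. A message may be any function of its sender's input, coins and previously received messages. Node $e$ must output $c_e$ with probability 1.

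Let $d_i$ denote the messages received by node $i$. The *view* of a set $A$ is $(c_A,u_A,d_A)$. The scheme is

- *perfectly secure* if $I(f(0);c_A,u_A,d_A)=0$ whenever $|A|=z$;
- *$\delta$-secure*, or has leakage $\delta$, if whenever $|A|=z$, any two codewords that agree on $A$ give views of $A$ within statistical distance $\delta$.

The *bandwidth* $B$ is the sum of $\log_p|\text{alphabet}|$ over all messages, divided by $\ell$.

Perfect security is the requirement of [1, Definition 1], and all protocols in [1] have fixed schedules.

**Lemma 1.** *A scheme is perfectly secure if and only if, for every $A$ with $|A|\le z$, the distribution of the view of $A$ given $c$ depends only on $c_A$.*

*Proof.* If $|A|=z$, then $f(0)$ is independent of $c_A$, and the pairs $(f(0),c_A)$ correspond bijectively to codewords. This proves the equivalence for sets of size $z$. If $|A|<z$, extend $A$ to a set of $z+1$ nodes. We can pass between any two codewords that agree on $A$ by changing the shares of the added nodes one at a time. Each step fixes the shares of $z$ nodes that include $A$, so it preserves the distribution of the view of $A$. ∎

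Our first protocol needs two combinatorial objects.

**Lemma 2.** *Let $h=\lceil(n-z)/3\rceil$ and $q=\lfloor(2^np)^{1/h}\rfloor+1$.*

*(a) There are $a_1,\dots,a_n\in\mathbb F_p$ such that, for every $h$-subset $J\subseteq[n]$, every element of $\mathbb F_p$ equals $\sum_{k\in J}a_kU_k$ for some integers $0\le U_k<2q$.*

*(b) There is a graph $\Gamma$ on $[n]$ with at most $\lceil(n^2/h)\ln(3n/h)\rceil$ edges in which every $n-z$ vertices induce a subgraph with a component of size at least $h$.*

*Proof.* (a) If $q>p$, take all $a_k=1$. Otherwise choose the $a_k$ independently and uniformly. Let $\pi_J$ be the collision probability of $\sum_{k\in J}a_kU_k$ when $U$ is uniform on $\{0,\dots,q-1\}^J$. We have $\pi_J\ge1/p$ and $\mathbb E\pi_J\le1/p+q^{-h}$. Markov's inequality gives
$$\Pr[\pi_J\ge2/p]\le p/q^h<2^{-n}.$$
Hence some choice has $\pi_J<2/p$ for all $J$. Each sum then takes more than $p/2$ values, so every field element is a sum of two of these values.

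(b) Draw the stated number of ordered pairs independently and uniformly, discarding loops and repeats. Two given disjoint $h$-sets remain unjoined with probability at most $(3n/h)^{-2h}$. There are fewer than $(3n/h)^{2h}$ such pairs of sets, so some graph joins all of them.

Suppose that $n-z\ge3h-2$ vertices induce only components smaller than $h$. Some union of these components has between $h$ and $2h-2$ vertices. It has no edge to the remaining vertices, of which there are at least $h$. This is a contradiction. ∎

**Construction 1.** *(Repair with short pieces)* Choose a set $I$ of $z+1$ helpers and write $c_e=\sum_{i\in I}\lambda_ic_i$. Steps 1 and 2 form the first round.

1. Each $i\in I$ chooses elements $t_{i,J}\in\mathbb F_p$, one for each $h$-subset $J\subseteq[n]$, uniformly subject to $\sum_Jt_{i,J}=\lambda_ic_i$. By a fixed rule it writes $t_{i,J}=\sum_{k\in J}a_kU_{i,J,k}$ as in Lemma 2(a). It sends the integer $U_{i,k}=\sum_{J\ni k}U_{i,J,k}$ to node $k$.
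2. On each edge $\{k,k'\}$ of $\Gamma$, one end sends the other a uniform key $K_{k,k'}=-K_{k',k}\in\mathbb F_p$.
3. Each node $k$ sends $o_k=a_k\sum_{i\in I}U_{i,k}+\sum_{k'}K_{k,k'}\in\mathbb F_p$ to node $e$, which outputs $\sum_ko_k$.

The sharing indexed by subsets follows [9], and cancelling keys on a sparse graph are used in [10].

**Theorem 1.** *For any evaluation points, Construction 1 is a perfectly secure two-round scheme for one share, with*
$$B\le\frac{n^2}{h}\Big(1+\ln\frac{3n}{h}\Big)+n+\frac{2n^3}{\log p}.$$
*In particular, $B=O(n)$ if $z\le(1-\epsilon)n$ and $\log p\ge n^2$.*

*Proof.* The keys cancel, so the output is $\sum_{i,J}t_{i,J}=c_e$.

For security, let $|A|=z$. Take a component $C$ of $\Gamma-A$ with at least $h$ vertices, and an $h$-subset $J_0\subseteq C$. Let $Z$ consist of all $t_{i,J}$ with $J\ne J_0$ and all keys on edges not inside $C$. For every codeword, $Z$ is uniform. The pair $(Z,c_A)$ determines the coins of $A$, all first-round messages to nodes outside $C$, and all $o_k$ with $k\notin C$. If $e\notin A$, it determines the whole view.

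If $e\in A$, the view also contains $(o_k)_{k\in C}$. Condition on $c$ and $Z$. The keys on a spanning tree of $C$ make this vector uniform among the vectors with sum $c_e-\sum_{k\notin C}o_k$. This distribution depends only on $(Z,c_A)$. Lemma 1 now gives perfect security.

Step 1 sends at most $(n-1)^2$ integers smaller than $2^{n+1}q$. Each costs at most $(\log p)/h+2n+2$ bits. Step 2 sends one field element per edge, and Step 3 sends $n-1$ field elements. Adding these gives the bound. ∎

Over large prime fields, then, a single share can be repaired at the order of cost that [1] reaches with $n-z$ shares, as long as $z\le(1-\epsilon)n$. The local computation in Construction 1 is exponential in $n$.

## III. Reducing the bandwidth by nonlinear repair

In this section $r\ge2$. Set
$$m=n-z,\qquad s=\lfloor r/2\rfloor+1,\qquad g=\lceil2n/r\rceil,\qquad L=s^g,$$
and assume $\log p\ge n^5L$. If $z\le(1-\epsilon)n$, then $L=n^{O(1/\epsilon)}$.

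Let $T$ be the least power of two with $T^{mL}\ge p$, and let $\beta=T^m$. Divide the nodes into $g$ groups of size at most $\lceil r/2\rceil$, and let $\gamma(i)\in\{0,\dots,g-1\}$ be the group of node $i$. The evaluation points are
$$\alpha_i=i\,\beta^{\,s^{\gamma(i)}}.\tag{1}$$
These positive integers are distinct because $\beta>n$. They are at most $n\beta^{L/2}<n\sqrt{2^{mL}p}<p$, so they remain distinct and nonzero in $\mathbb F_p$.

**Construction 2.** *(A rounded repair function)* Choose a set $I$ of $z+s=n-\lceil r/2\rceil$ helpers outside the group of $e$. Let $\lambda_i$, $i\in I$, be the Lagrange coefficients that evaluate a polynomial of degree less than $z+s$ at $\alpha_e$.

Let $E$ be the set of integers in $[0,L)$ whose base-$s$ digit in position $\gamma(e)$ is zero. Each $v\in[0,L)$ has a unique expression
$$v=u+js^{\gamma(e)},\qquad u\in E,\quad 0\le j<s.\tag{2}$$
For $\gamma\ne\gamma(e)$, let $F_\gamma=\{u+js^\gamma:u\in E,\ 0\le j<s\}$. Given a positive integer $M$, helper $i$ computes
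$$w_i(t,v')=\Big\lfloor M\cdot\operatorname{frac}\big(T^t\beta^{v'}\lambda_ic_i/p\big)\Big\rfloor,\qquad 0\le t<m,\quad v'\in F_{\gamma(i)}.$$
For $v$ as in (2), define
$$y(t,v)=\sum_{i\in I}e^{s-1-j}\,i^j\,w_i\big(t,u+js^{\gamma(i)}\big)\bmod M.\tag{3}$$
Here $e$ and $i$ are the node indices, read as integers.

Adding $js^\gamma$ widens the range of one digit from $s$ values to $2s-1$. Hence $|F_\gamma|\le(2s-1)s^{g-2}<2L/s$. Put $x=e^{s-1}c_e\in\mathbb F_p$, which determines $c_e$.

**Lemma 3.** *(a) There are reals $0\le\nu(t,v)<n^s$ such that*
$$y(t,v)\equiv M\cdot\operatorname{frac}(T^{t+mv}x/p)-\nu(t,v)\pmod M.$$

*(b) The value $x$ can be recovered from any $\theta_0,\dots,\theta_{mL-1}\in[0,1)$ that satisfy $\theta_k\equiv T^kx/p+\varepsilon_k\pmod 1$ with $|\varepsilon_k|\le1/(8T)$.*

*Proof.* (a) For $j<s$, interpolating $X^jf(X)$ gives $\alpha_e^jc_e=\sum_{i\in I}\lambda_i\alpha_i^jc_i$. Multiplying by $e^{s-1-j}T^t\beta^u$ gives, in $\mathbb F_p$,
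$$T^{t+mv}x=\sum_{i\in I}e^{s-1-j}i^j\;T^t\beta^{u+js^{\gamma(i)}}\lambda_ic_i.$$
So the claim would hold with $\nu=0$ if the $w_i$ were not rounded. Each rounding loses less than 1, and the coefficients in (3) sum to at most $n^s$.

(b) Let $D_k$ be the integer nearest to $T\theta_k-\theta_{k+1}$. Since $|T\varepsilon_k-\varepsilon_{k+1}|\le1/4$, we have
$$D_k=T(\theta_k-\varepsilon_k)-(\theta_{k+1}-\varepsilon_{k+1}).$$
By telescoping,
$$\hat\theta=\sum_{k=0}^{mL-2}D_kT^{-k-1}+\theta_{mL-1}T^{1-mL}\tag{4}$$
is within $T^{-mL}/8\le1/(8p)$ of $\theta_0-\varepsilon_0$, which equals $x/p$ modulo 1. Thus $x$ is the integer nearest to $p\hat\theta$, reduced modulo $p$. ∎

Since $T\ge8n^s$, taking $M=T^2$ and sending the $w_i$ to node $e$ gives non-secure repair with bandwidth $O(n/r)$.

The map (3) is linear modulo $M$. For prime $M$ it can be evaluated with packed secret sharing [19], as in [1, Construction 5]. That alone would reveal the errors $\nu(t,v)$, which depend on the helpers' shares. We hide them with noise that is shared over the integers, so that its shares are short.

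**Construction 3.** *(Statistically secure repair)* For an integer $\kappa\ge1$, let $\Lambda=2^\kappa Ln^{n^2}$. Let $M$ be a prime between $16n\Lambda T$ and $32n\Lambda T$. Steps 1 and 2 form the first round.

1. For each $v'\in F_{\gamma(i)}$, helper $i\in I$ forms a polynomial $P_{i,v'}\in\mathbb F_M[X]$ of degree less than $n$. The coefficient of $X^{z+t}$ is $w_i(t,v')$, and the lowest $z$ coefficients are uniform. It sends $P_{i,v'}(k)$ to node $k$.
2. For each $v\in[0,L)$, every node $i\in[n]$ forms $N_{i,v}\in\mathbb Z[X]$ of degree less than $n$, with independent uniform coefficients in $[0,\Lambda)$. It sends the integer $N_{i,v}(k)$ to node $k$.
3. For each $v$ as in (2), node $k$ sends $Y_v(k)$ to node $e$, where
$$Y_v=\sum_{i\in I}e^{s-1-j}i^jP_{i,\,u+js^{\gamma(i)}}+\sum_{i\in[n]}N_{i,v}\in\mathbb F_M[X].$$
Node $e$ interpolates $Y_v$. It divides the coefficient of $X^{z+t}$ by $M$ to obtain $\theta_{t+mv}$, and decodes by Lemma 3(b).

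**Theorem 2.** *Let $r\ge2$ and $\log p\ge n^5L$, and use the points (1). For every failed node, Construction 3 is a $2^{-\kappa}$-secure two-round scheme for one share, with*
$$B\le\frac{n}{n-z}\Big(\frac{4n}{r}+1\Big)+O\Big(\frac{n^2L(\kappa+n^2\log n)}{\log p}\Big).$$
*In particular, $B=O(1)$ if $z\le(1-\epsilon)n$ and $\kappa\le n^3$.*

*Proof.* Rounding and noise together contribute an error of less than $n^s+n\Lambda\le M/(8T)$ to each decoded coefficient. So decoding always succeeds.

Let $|A|=z$, let $c$ and $c'$ agree on $A$, and put $\Pi=\prod_{a\in A}(X-a)$. Because $\Pi$ is monic, a multiple of $\Pi$ of degree less than $n$ is specified uniquely by its top $m$ coefficients, which may be chosen freely. This holds over both $\mathbb Z$ and $\mathbb F_M$.

Start with an execution on $c$. To each $P_{i,v'}$ add the multiple of $\Pi$ that changes its top coefficients to the values for $c'$. This gives a correctly distributed execution on $c'$. The coins of $A$ and the first-round messages to $A$ are unchanged. If $e\notin A$, the two views are therefore equal.

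Suppose $e\in A$. Then $x$ is the same for both codewords. By Lemma 3(a), the top coefficients of $Y_v$ have changed, modulo $M$, by integers of absolute value less than $n^s$. Let $\Delta_v\in\mathbb Z[X]$ be the multiple of $\Pi$ with these top coefficients. The change in $Y_v$ is exactly $\Delta_v\bmod M$.

We obtain $\Delta_v$ from its top part by subtracting the remainder on division by $\Pi$. The division takes $m$ steps, and each multiplies the sum of the absolute coefficients by at most $(n+1)^z$. Since $zm\le n^2/4$ and $n\ge4$,
$$\|\Delta_v\|_1\le2n^{s+1}(n+1)^{zm}\le n^{n^2}.$$
Choose one node $i\notin A$ and replace each $N_{i,v}$ by $N_{i,v}-\Delta_v$. This restores every $Y_v$ and changes no evaluation at a point of $A$. The view of $A$ is now the same as in the execution on $c$. The shifted noise is within statistical distance $\sum_v\|\Delta_v\|_1/\Lambda\le2^{-\kappa}$ of the correct distribution. This proves security.

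Steps 1 and 3 send at most $nL(2n/s+1)$ elements of $\mathbb F_M$. We have $s>r/2$ and
$$\log M\le\frac{\log p}{mL}+O(\kappa+n^2\log n).$$
Step 2 sends at most $n^2L$ integers smaller than $\Lambda n^n$. The bandwidth bound follows. ∎

With an honest majority, the nodes can instead remove the rounding errors inside a secure computation. We use the following weak form of the passive-security result of Goyal, Polychroniadou and Song [13], which builds on [14]. It is obtained by working over a field with $\Theta(n)$ elements.

> Let $z\le(1/2-\epsilon)n$. Consider a Boolean circuit of size $N$ and depth $D$ whose inputs are held by $n$ nodes and whose output goes to one node. It can be evaluated without error, on a fixed schedule, with $N(\log(nN))^{O(1)}+(nD\log N)^{O(1)}$ bits. The distribution of the view of any $z$ nodes depends only on their own inputs and outputs.

**Theorem 3.** *For every $\epsilon>0$ there is a constant $C$ with the following property. Let $n\ge C$, $z\le(1/2-\epsilon)n$ and $\log p\ge n^C$, and use the points (1). Then any one share has a perfectly secure repair scheme with $B\le(\log\log p)^{O(1)}$.*

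*Proof.* Here $g=O(1)$ and $s=\Theta(n)$. Take $M=T^2$. The helpers compute the $w_i$ locally. We show that $x$ is computed from these values by a circuit of size $\log p\cdot(\log\log p)^{O(1)}$ and depth $(\log\log p)^{O(1)}$.

Addition and multiplication of $b$-bit integers have circuits of size $b(\log b)^{O(1)}$ and depth $(\log b)^{O(1)}$ [15]. Packing coefficients into integers gives the corresponding bounds for polynomial multiplication over $\mathbb Z/M\mathbb Z$. Below we suppress factors $(\log\log p)^{O(1)}$.

Fix $\gamma\ne\gamma(e)$, $t$, and $v'\in F_\gamma$. The sums $\sum_ii^jw_i(t,v')$ over the helpers in group $\gamma$, for $0\le j<s$, are the first $s$ coefficients of the power series
$$\sum_{i\in I,\ \gamma(i)=\gamma}\frac{w_i(t,v')}{1-iX}.$$
Add the fractions along a balanced binary tree. Then multiply the numerator by the inverse of the common denominator, which is a fixed power series. This takes size $O(n\log M)$. There are $O(mL/s)$ triples $(\gamma,t,v')$, so the total size is $O(mL\log M)=O(\log p)$.

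Each $y(t,v)$ and each $D_k$ takes $O(1)$ further operations on integers of $O(\log M)$ bits. Since $0\le D_k+1<T^2$, the sum (4) takes $O(1)$ long additions: concatenate the even-indexed and the odd-indexed values $D_k+1$ separately, add, and subtract a constant. Multiplying by $p$, rounding and reducing then gives $x$. Every stage has the claimed depth.

Evaluate this circuit with the protocol quoted above. For large enough $C$, it sends $\log p\cdot(\log\log p)^{O(1)}$ bits. The inputs and output of a coalition $A$ are functions of $c_A$, so Lemma 1 gives perfect security. ∎

For $z=\Theta(n)$ and $\log p$ polynomial in $n$, Theorem 3 improves on the parallel protocol of [1] by a factor $n/(\log n)^{O(1)}$. The constant-factor optimality asserted in [1] for rate-optimal schemes therefore fails for this scheme. There is no conflict with the inequality of [1, Theorem 4], provided $W$ is minimized over nonlinear repair functions as well.

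## IV. Lower bound for any number of rounds

From now on $n\le2z$, the evaluation points are arbitrary, and the scheme is perfectly secure. Lemma 4 holds for every $\ell$.

The codewords are the solutions of $\sum_ic_i\otimes\mathbf h_i=0$, where each $\mathbf h_i\in\mathbb F_p^r$ is a nonzero multiple of $(1,\alpha_i,\dots,\alpha_i^{r-1})$. Put
$$V=\mathbb F_p^\ell\otimes\mathbb F_p^r,\qquad V_i=\mathbb F_p^\ell\otimes\mathbf h_i.$$
Any $r$ of the spaces $V_i$ have direct sum $V$.

Let $S$ be a set of helpers with $r+1\le|S|\le z$. Its complement $\bar S$ contains $e$ and satisfies the same size bounds. The *syndrome* of a codeword is
$$\sigma=\sum_{i\in S}c_i\otimes\mathbf h_i=-\sum_{i\in\bar S}c_i\otimes\mathbf h_i.$$
We also use these two expressions to define the syndrome of arbitrary inputs on either side. A *transcript* $\tau$ lists the values of an initial segment of the messages that cross between $S$ and $\bar S$.

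**Lemma 4.** *For each transcript $\tau$ there are nonnegative functions $\Phi_\tau$ and $\Psi_\tau$, defined on all inputs of $S$ and $\bar S$ respectively, with the following properties.*

*(a) $\Pr(\tau\mid c)=\Phi_\tau(c_S)\Psi_\tau(c_{\bar S})$, and $\Psi_\tau$ does not depend on $c_e$. Appending a message sent from $S$ leaves $\Psi_\tau$ unchanged, and appending one from $\bar S$ leaves $\Phi_\tau$ unchanged.*

*(b) For $i\in S$, view $\Phi_\tau$ as a matrix with rows indexed by $c_i$ and columns by $c_{S\setminus i}$. Its rank is at most the product of the alphabet sizes of the messages between $i$ and $S\setminus i$. The same holds for $\Psi_\tau$ and $\bar S$.*

*(c) $\Pr(\tau\mid c)=P_\tau(\sigma)$ for a function $P_\tau$ on $V$.*

*(d) If $\tau$ is complete, then $P_\tau$ is nonzero on at most one point of each coset of $V_e$.*

*Proof.* Run the nodes of $S$ alone and feed them the incoming messages listed in $\tau$. Let $\Phi_\tau$ be the probability that they send the outgoing messages listed in $\tau$. Define $\Psi_\tau$ in the same way. Independence of the coins gives (a).

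For (b), expand $\Phi_\tau$ as a sum over the values of the messages between $i$ and $S\setminus i$. Each term is a function of $c_i$ times a function of $c_{S\setminus i}$.

For (c), suppose $c$ and $c'$ have the same syndrome. Then $(c_S,c'_{\bar S})$ is a codeword. The view of either side determines the transcript. Lemma 1, applied first to $S$ and then to $\bar S$, gives $\Pr(\tau\mid c)=\Pr(\tau\mid c')$.

For (d), suppose $P_\tau$ is positive at both $\sigma$ and $\sigma+\delta\otimes\mathbf h_e$, with $\delta\ne0$. Take a codeword with syndrome $\sigma$. Subtract $\delta$ from $c_e$, keep $c_{\bar S\setminus e}$, and change $c_S$ to obtain a codeword with the second syndrome. The transcript $\tau$ has positive probability for both. Given $\tau$, the distribution of the output depends only on $c_{\bar S\setminus e}$. It cannot be correct for both codewords. ∎

We next describe how to reduce probabilities modulo $p$. By Chevalley's extension theorem, $\mathbb C$ has a valuation ring $\mathcal O$ whose maximal ideal contains $p$. Let $\mathbb K\supseteq\mathbb F_p$ be its residue field, and denote reduction by a bar. We use three standard facts.

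- Among finitely many complex numbers that are not all zero, one divides all the others in $\mathcal O$. Hence a nonzero function $G$ on a finite set can be scaled to take values in $\mathcal O$ with $\bar G\ne0$.
- Reduction preserves zeros and does not increase the rank of a matrix.
- A primitive $p$-th root of unity $\zeta$ lies in $\mathcal O$ and reduces to 1. Hence $(\zeta^t-1)/(\zeta-1)$ reduces to $t$ for each $t\in\mathbb F_p$.

We also use that, for $\phi\in\mathbb K[X]$ of degree $d$ with $0\le d<p$,
$$\operatorname{rank}\big(\phi(x+y)\big)_{x,y\in\mathbb F_p}=d+1.\tag{5}$$
Indeed, the successive differences of $\phi$ have degrees $d,d-1,\dots,0$.

Interaction creates a difficulty. Once part of the transcript excludes some syndromes, security no longer constrains the protocol on them. The next lemma handles a function that is known only outside the zero set of a polynomial. Its degree bound does not depend on the degree of that polynomial, so the degrees will only add up from one message to the next.

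**Lemma 5.** *Let $\rho\ge1$ and $D\ge0$ be integers with $3\rho^2(D+1)\le p$. Let $Q\in\mathbb K[X_1,\dots,X_r]$ be nonzero of degree at most $D$, and let $U=\{\sigma\in\mathbb F_p^r:Q(\sigma)\ne0\}$. Let $G:U\to\mathbb R$ be not identically zero.*

*Suppose that for every axis-parallel line $t\mapsto\sigma_0+t\mathbf e_k$ there is a real $p\times p$ matrix of rank at most $\rho$ whose $(x,y)$ entry equals $G(\sigma_0+(x+y)\mathbf e_k)$ whenever that point lies in $U$.*

*Then there is a nonzero polynomial $R$ over $\mathbb K$ of degree at most $r(\rho-1)$ such that $G(\sigma)\ne0$ whenever $Q(\sigma)R(\sigma)\ne0$.*

*Proof.* We may assume that $Q$ is squarefree. Scale $G$ so that $\bar G$ is defined and nonzero. For $j=1,2$, let $A_j$ be the function on $\mathbb F_p^r$ that equals $Q\bar G^j$ on $U$ and zero elsewhere.

*Step 1: $A_j$ has low degree.* Consider an axis-parallel line that meets $U$, and identify its points with the parameter $t$. On this line $Q$ restricts to a nonzero polynomial $Q_0$. Let $Z$ be its set of roots in $\mathbb F_p$, and put
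$$\psi(t)=\prod_{a\in Z}\frac{\zeta^t-\zeta^a}{\zeta-1}.$$
This function vanishes on $Z$ and reduces to $\prod_{a\in Z}(t-a)$. It is a linear combination of $|Z|+1$ characters, so the matrix $\psi(x+y)$ has rank at most $|Z|+1$.

Multiply this matrix entrywise by $j$ copies of the matrix in the hypothesis. The result is $(\psi G^j)(x+y)$, where $\psi G^j$ is read as zero on $Z$. Its rank is at most $\rho^j(|Z|+1)$. By (5), the reduction of $\psi G^j$ has degree less than $\rho^j(|Z|+1)$.

Multiplying that reduction by $Q_0(t)/\prod_{a\in Z}(t-a)$, a polynomial of degree at most $D-|Z|$, gives $A_j$ on the line. So $A_j$ has degree less than $\rho^j(D+1)$ there. On lines that miss $U$ it is zero. Hence the polynomial that interpolates $A_j$ has degree less than $\rho^j(D+1)$ in each variable.

*Step 2: $\bar G$ is a polynomial.* The polynomials $A_1^2$ and $QA_2$ agree on $\mathbb F_p^r$ and have degree less than $p$ in each variable. They are therefore equal. Since $Q$ is squarefree, it divides $A_1$. Let $R=A_1/Q$. Then $R=\bar G$ on $U$. In particular $R\ne0$, and $G\ne0$ wherever $QR\ne0$.

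*Step 3: $R$ has degree less than $\rho$ in each variable.* Suppose its degree in some variable is $d\ge\rho$. By Step 1, $d<\rho(D+1)$. The product of $Q$ and the leading coefficient of $R$ in that variable has individual degrees less than $p$, so it is nonzero at some point of $\mathbb F_p^r$. On the corresponding line through this point, $R$ restricts to a polynomial $\phi$ of degree $d$, and $Q$ restricts to some $Q_0\ne0$.

By (5), the polynomial
$$\det\big(\phi(x_a+y_b)\big)_{0\le a,b\le\rho}\;\prod_{0\le a,b\le\rho}Q_0(x_a+y_b)$$
is nonzero. Its individual degrees are at most $d+(\rho+1)D<p$, so it is nonzero at some point with coordinates in $\mathbb F_p$. At that point all $x_a+y_b$ lie in $U$, and $\det(G(x_a+y_b))$ has nonzero reduction. This is a nonzero minor of order $\rho+1$ in a matrix of rank at most $\rho$, a contradiction. ∎

**Theorem 4.** *Let $n/2\le z\le n-2$. For any prime $p>n$ and any evaluation points, every perfectly secure scheme for one share, with a fixed schedule and any number of rounds, has*
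$$B\ge\frac{2z-n+3}{6}\Big(1-\log_p(3n^2\log p)\Big).$$
*In particular, $B=\Omega(n)$ if $z\ge(1/2+\epsilon)n$ and $p\ge n^3$.*

*Proof.* Let $\rho^*=(p/(3n^2\log p))^{1/3}$ and $\rho=\lfloor\rho^*\rfloor$. We may assume $\rho^*>1$ and $B\le n$, since otherwise the bound is immediate. After deleting messages with one-letter alphabets, the scheme has at most $n\log p$ messages.

Call a helper *light* if the product of the alphabet sizes of all messages that it sends or receives is at most $\rho$. We show that at most $2r-2$ helpers are light.

Suppose that $2r-1$ helpers are light. Since $n\ge2r+2$, we can choose a set $S$ of $r+1$ helpers that contains exactly $r$ of these. The other $r-1$ lie in $\bar S$, together with $e$.

We build a transcript one message at a time and maintain the following invariant.

> After $k$ messages there is a nonzero polynomial $Q$ over $\mathbb K$, of degree at most $D=kr(\rho-1)$, such that $P_\tau>0$ on $U=\{\sigma\in\mathbb F_p^r:Q(\sigma)\ne0\}$.

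Initially $Q=1$. At every stage $D+1\le n^2\rho\log p$, so $3\rho^2(D+1)\le p$. In particular $U$ is nonempty. We can therefore extend $\tau$ by one message to a transcript $\tau'$ such that $P_{\tau'}$ is positive somewhere on $U$.

*Case 1: the new message is sent from $S$.* For $\sigma\in U$, fix an input $c_{\bar S}$ with syndrome $\sigma$. Since $P_\tau(\sigma)>0$, we have $\Psi_\tau(c_{\bar S})>0$. By Lemma 4(a) and (c), every $c_S$ with syndrome $\sigma$ satisfies
$$\Phi_{\tau'}(c_S)=\frac{P_{\tau'}(\sigma)}{\Psi_\tau(c_{\bar S})}.$$
Call this common value $G(\sigma)$. It is nonzero exactly when $P_{\tau'}(\sigma)>0$.

Take as coordinate axes the vectors $\mathbf h_i$ of the $r$ chosen light nodes in $S$. This linear change of coordinates preserves total degrees. Consider a line $\sigma_0+t\mathbf h_i$. Since $|S\setminus i|\ge r$, for each $y$ we can choose inputs $\xi_y$ of $S\setminus i$ that contribute $\sigma_0+y\mathbf h_i$ to the syndrome. Give node $i$ the input $x$. By Lemma 4(b), the matrix $\Phi_{\tau'}(x,\xi_y)$ has rank at most $\rho$. Its entry is $G(\sigma_0+(x+y)\mathbf h_i)$ whenever that point is in $U$. Lemma 5 applies, and $QR$ satisfies the invariant for $\tau'$.

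*Case 2: the new message is sent from $\bar S$.* Exchange the roles of $\Phi$ and $\Psi$. As axes, take the vectors $-\mathbf h_i$ for $e$ and for the $r-1$ chosen light nodes in $\bar S$. Along the axis of $e$ the matrix has rank at most 1, because $\Psi_{\tau'}$ does not depend on $c_e$. The rest of the argument is unchanged.

When $\tau$ is complete, take a line in direction $\mathbf h_e$ through a point of $U$. The polynomial $Q$ is not identically zero on this line, so the line has at least $p-D\ge2$ points in $U$. This contradicts Lemma 4(d).

Hence at least $(n-1)-(2r-2)=2z-n+3$ helpers are not light. Each of them sends or receives more than $\log_p\rho^*$ symbols in total. Every message is counted at most twice, so $2B\ge(2z-n+3)\log_p\rho^*$. ∎

By Theorems 1 and 4, the optimal perfectly secure bandwidth for one share is $\Theta(n)$ for all evaluation points when $(1/2+\epsilon)n\le z\le(1-\epsilon)n$ and $\log p\ge n^2$. For the points and fields of Theorem 2, the same share can be repaired with bandwidth $O(1)$ and exponentially small leakage.

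## V. Lower bound for parallel repair

We now allow any number $\ell$ of shares and restrict the scheme to two rounds, as in [1]. First-round messages depend only on the sender's input and coins. Second-round messages may also depend on the first-round messages that the sender received.

**Theorem 5.** *Let $n/2\le z\le n-2$ and $r+1\le t\le z$, with $t$ an integer. For any prime $p>n$, any evaluation points and any $\ell$, every perfectly secure two-round scheme with a fixed schedule has*
$$B\ge\frac{(n-1)(n-2)}{2t(t-1)}\cdot\frac{t-r+1}{1+2r/p}.$$

*Proof.* Delete all second-round messages that are not addressed to $e$. This harms neither correctness nor security. Fix a set $S$ of $t$ helpers and a complete transcript $\tau$ of positive probability. For $i\in S$, let $\rho_i$ be the product of the alphabet sizes of the messages between $i$ and $S\setminus i$.

All messages from $\bar S$ to $S$ belong to the first round. So $\Psi_\tau$ is a product, over $j\in\bar S$, of the probability that node $j$ sends the listed messages. The $j$-th factor depends only on $c_j$. By Lemma 1 it is also determined by $c_S$. Since $(c_S,c_j)$ takes all possible values, the factor is constant. Thus $P_\tau(\sigma)$ is a constant multiple of $\Phi_\tau(c_S)$.

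The inputs of $S\setminus i$ can contribute any element of $V$ to the syndrome. Lemma 4(b) therefore bounds the rank of the matrix $(P_\tau(v+\sigma))_{v\in V_i,\,\sigma\in V}$ by $\rho_i$. Scale and reduce $P_\tau$ to obtain a nonzero function $F:V\to\mathbb K$. It has two properties:

- For $i\in S$, its translates by $V_i$ span a space of dimension at most $\rho_i$.
- It is nonzero on at most one point of each coset of $V_e$.

The commutative group algebra $\mathbb K[V]$ acts on functions, with $[v]$ acting as translation by $v$. Let $\mathfrak m$ be the ideal generated by all $[v]-1$, and let $\mathfrak m_i$ be generated by those with $v\in V_i$. These ideals are nilpotent because $([v]-1)^p=0$. For an ideal $\mathfrak a\subseteq\mathfrak m$, let $\operatorname{ord}(\mathfrak a)$ be the largest $k$ with $\mathfrak a^kF\ne0$. Put
$$D_i=\operatorname{ord}(\mathfrak m_i),\qquad \Sigma=\sum_{i\in S}D_i.$$

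*Step 1: orders and communication.* We claim that
$$D_e=(p-1)\ell,\qquad D_i\le(p-1)\log_p\rho_i\quad(i\in S).\tag{6}$$
For a basis $v_1,\dots,v_\ell$ of $V_i$, the operators $\nabla_a=[v_a]-1$ generate $\mathfrak m_i$. They satisfy $\nabla_a^p=0$ and $\prod_a\nabla_a^{p-1}=\sum_{v\in V_i}[v]$. For $i=e$, this last operator does not annihilate $F$, by the second property of $F$. This proves the equality.

For $i\in S$, let $\nabla^{\mathbf k}$ be the largest monomial, in degree-lexicographic order, that does not annihilate $F$. Its degree is $D_i$, and each $k_a\le p-1$. The functions $\nabla^{\mathbf j}F$ with $\mathbf j\le\mathbf k$ coordinatewise are linearly independent. To see this, take a linear relation with smallest index $\mathbf j$ and apply $\nabla^{\mathbf k-\mathbf j}$. Every term vanishes except a nonzero multiple of $\nabla^{\mathbf k}F$, a contradiction. Hence
$$\rho_i\ge\prod_a(k_a+1)\ge p^{D_i/(p-1)},$$
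where the last step uses concavity of $\log(1+k)$ on $[0,p-1]$. This proves (6).

Any $r$ of the ideals $\mathfrak m_i$ sum to $\mathfrak m$. Choosing the $r$ nodes of $S$ with smallest $D_i$ gives
$$\operatorname{ord}(\mathfrak m)\le r\Sigma/t.\tag{7}$$

*Step 2: making the operators linear in the direction.* Let
$$\operatorname{Log}[v]=\sum_{k=1}^{p-1}\frac{(-1)^{k-1}}{k}([v]-1)^k.$$
This is $[v]-1$ times a unit. The formal identity $\ln((1+X)(1+Y))=\ln(1+X)+\ln(1+Y)$, truncated below degree $p$, has no denominator divisible by $p$. It shows that $v\mapsto\operatorname{Log}[v]$ is additive modulo $\mathfrak m^p$. Lifting on a basis gives an $\mathbb F_p$-linear map $\partial:V\to\mathfrak m$ with $\partial(v)\equiv\operatorname{Log}[v]\pmod{\mathfrak m^p}$.

Let $\mathfrak a_i$ be the ideal generated by $\partial(V_i)$. Then $\mathfrak a_i+\mathfrak m^p=\mathfrak m_i+\mathfrak m^p$. If $\mathfrak a_i^kF\ne0$, then $\mathfrak m_i^{k-b}\mathfrak m^{pb}F\ne0$ for some $0\le b\le k$. This requires $k-b\le D_i$ and $pb\le\operatorname{ord}(\mathfrak m)$. The same argument applies with $\mathfrak a_i$ and $\mathfrak m_i$ exchanged. By (7), for every node $i$,
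$$|\operatorname{ord}(\mathfrak a_i)-D_i|\le\eta:=\frac{r\Sigma}{tp}.\tag{8}$$

*Step 3: counting zeros.* Let $\mathbf b_1,\dots,\mathbf b_\ell$ and $\mathbf e_0,\dots,\mathbf e_{r-1}$ be the standard bases of $\mathbb F_p^\ell$ and $\mathbb F_p^r$. Define
$$\partial_a(Y)=\sum_{k=0}^{r-1}Y^k\,\partial(\mathbf b_a\otimes\mathbf e_k).$$
Because $\alpha_i$ lies in the prime field and $\partial$ is $\mathbb F_p$-linear, the elements $\partial_1(\alpha_i),\dots,\partial_\ell(\alpha_i)$ generate $\mathfrak a_i$.

Let $j=\operatorname{ord}(\mathfrak a_e)$. There is a product $\Pi(Y)$ of $j$ of the polynomials $\partial_a(Y)$, with repetition allowed, such that $\Pi(\alpha_e)F\ne0$. Thus $\Pi(Y)F$ is a nonzero vector-valued polynomial of degree at most $j(r-1)$.

For $i\in S$, write each factor as $\partial_a(\alpha_i)$ plus a multiple of $Y-\alpha_i$, and expand. Every term with more than $\operatorname{ord}(\mathfrak a_i)$ factors of the first kind annihilates $F$. So $\Pi(Y)F$ vanishes at $\alpha_i$ to order at least $j-\operatorname{ord}(\mathfrak a_i)$. Summing these orders and comparing with the degree gives
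$$\sum_{i\in S}\operatorname{ord}(\mathfrak a_i)\ge(t-r+1)j.$$
By (6) and (8),
$$\Sigma+t\eta\ge(t-r+1)\big((p-1)\ell-\eta\big).$$
Since $(2t-r+1)\eta\le2r\Sigma/p$, a second use of (6) gives
$$\sum_{i\in S}\log_p\rho_i\ge\frac{\Sigma}{p-1}\ge\frac{(t-r+1)\ell}{1+2r/p}.$$

The left side is twice the number of symbols sent inside $S$. Average over all $t$-subsets $S$ of the $n-1$ helpers. A message between two helpers lies inside $S$ with probability $t(t-1)/((n-1)(n-2))$, and the theorem follows. ∎

Note that $1+2r/p<2$. Taking $t=z$ gives $B\ge(2z-n+2)/4$. If $2r\le z$, taking $t=2r$ gives $B\ge(n-1)(n-2)/(16r)$. Together these give
$$B=\Omega\Big(\frac{n^2}{n-z}\Big)\qquad\text{for }(1/2+\epsilon)n\le z\le n-2.$$
The parallel protocol [1, Construction 4] has $B\le(z+2)n/(n-z)$. In this range it is therefore optimal up to a constant factor among perfectly secure two-round schemes, over every prime field and for any number of shares.

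## VI. Concluding Remarks

For Shamir's scheme over large prime fields with suitable evaluation points, secure repair keeps the savings of nonlinear repair if a small leakage is allowed. It keeps most of them under perfect security if the honest nodes form a clear majority. Against a clear dishonest majority, perfectly secure repair of a share on a fixed schedule needs bandwidth linear in $n$, whatever the evaluation points.

Several questions remain open. Our lower bounds do not give $\Omega(n)$ per share for protocols that use both many shares and more than two rounds. They also do not cover variable-length protocols charged by expected length or entropy. We do not know the optimal bandwidth when $z=n/2\pm o(n)$, or whether the bound of Theorem 3 can be made constant. Finally, Theorems 2 and 3 need special evaluation points and very large primes, and it would be useful to know what is possible for the usual points $\alpha_i=i$.
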